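# Sensitivity Analysis of Trigonometric $L_1$ Regression: Resonance at Rational Fractions of the Nyquist Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trigonometric polynomial of degree $m$ is fitted to $N\ge 2m+2$ equally spaced observations by unconstrained $L_1$ regression. We study the largest factor $\Lambda(m,N)$ by which a bounded perturbation of exact responses can be amplified in the maximum norm of the fit. For least squares this factor is $O(\log m)$. For $L_1$ regression it depends on the arithmetic of $m$ and $N$. We prove that, uniformly in $N$, it equals $m^{o(1)}\sup\,(m/(1+\Delta))^{1/a}$. The supremum is over the reduced fractions $b/a\in(0,1]$ for which $\Delta=bN/(2a)-(m+1)$ is nonnegative. The dependence is abrupt and one-sided: $\Lambda$ has exact order $\sqrt m$ for $N=4m+4$ and $N=4m+5$, but is $O(\log^5m)$ for $N=4m+3$. All minimizers are counted in $\Lambda$. For $\Delta>0$, however, the lower bound comes from a pure tone whose estimate is unique, and we find this estimate in closed form.

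**Key words:** sensitivity analysis, $L_1$ regression, least absolute deviations, trigonometric series, Lebesgue constant, active set, rational approximation.

**AMS subject classifications:** 62J05, 42A10, 41A50, 90C31

## 1. Introduction

Consider the curve fitting model $y_k=g(t_k)+e_k$, $k=0,\dots,N-1$, where $g$ is $2\pi$-periodic and $t_k=2\pi k/N$. Let $\mathcal T_m$ be the space of real trigonometric polynomials of degree at most $m$. An $L_1$ estimate of $g$ is a solution of the problem

$$\text{minimize}\quad \sum_{k=0}^{N-1}|P(t_k)-y_k|,\qquad P\in\mathcal T_m. \tag{1.1}$$

We assume throughout that $m\ge2$ and $N\ge 2m+2$. Define the amplification factor

$$\Lambda(m,N)=\sup\{\|P\|_\infty : P \text{ solves (1.1) for some } y \text{ with } \|y\|_\infty\le1\}.$$

The solutions of (1.1) are equivariant under scaling and under addition of elements of $\mathcal T_m$. Hence every estimate satisfies

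$$\|P-g\|_\infty\le \Lambda\|e\|_\infty+(1+\Lambda)\min_{Q\in\mathcal T_m}\|g-Q\|_\infty ,$$

and for $g\in\mathcal T_m$ the factor $\Lambda$ cannot be reduced. Thus $\Lambda$ plays the part of a Lebesgue constant. For least squares the corresponding constant is $O(\log m)$ for every $N$.

The usual sensitivity analysis of $L_1$ regression is local. Narula and Wellington (1985) and Dupačová (1992) found perturbations that leave the estimate unchanged, and Ellis (1998) described the data sets at which it is unstable. Shi and Lukas (2005) bounded the effect of a small perturbation of the responses in terms of the inverse of the base matrix, which is formed from the equations with zero residual. Trigonometric curve fitting is one of their main examples. Their bound requires the base matrix to stay fixed, and they used perturbations of size $10^{-9}$ so that it would apply in all their simulations. This leaves open how large the error of the fitted curve can be, in terms of $m$ and $N$, when the data are free to select the base matrix.

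The best general bound that we know is $\Lambda=O(m)$. It follows by passing from the mean error to the maximum error, as in Jackson (1934). Nakatsukasa and Townsend (2021) studied discrete $L_1$ fits by algebraic polynomials. They proved exact recovery from sparse corruption, and left the analysis of stability under dense errors in their setting open.

In this paper we find the growth exponent of $\Lambda$ for all $m$ and $N$. Call $m+1$ the cut-off frequency and $N/2$ the Nyquist frequency. For a reduced fraction $b/a\in(0,1]$, put $\Delta_{b/a}=bN/(2a)-(m+1)$, and let

$$\rho(m,N)=\sup_{b/a:\ \Delta_{b/a}\ge0}\left(\frac{m}{1+\Delta_{b/a}}\right)^{1/a}. \tag{1.2}$$

Theorem 5.1 states that, as $m\to\infty$,

$$\Lambda(m,N)=\rho(m,N)\,m^{o(1)}\qquad\text{uniformly in }N\ge2m+2 .$$

So the amplification grows like a power of $m$ precisely when the cut-off lies at, or slightly below, a simple fraction of the Nyquist frequency. A cut-off slightly above the same fraction has no such effect. The columns of the design matrix are orthogonal in every case, so this sensitivity is not caused by collinearity.

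In Section 2 we express the optimality conditions in terms of analytic functions. In Section 3 we solve (1.1) exactly for certain pure tones of frequency $m+1$ (Theorem 3.1) and deduce the lower bound (Theorem 3.2). Section 4 contains the upper bounds near a fixed fraction. Theorem 4.1 treats a cut-off at or below the resonant frequency, and Theorem 4.2 treats a cut-off above it. Section 5 gives the general law and some examples.

## 2. Multiplier framework

Let

$$n=m+1,\qquad h=2\pi/N,\qquad \theta=2n/N\in(0,1].$$

We identify a function with its sequence of grid values, and write $\{x\}$ for the fractional part of $x$. The residuals are $r_k=P(t_k)-y_k$, and the active set consists of the $k$ with $r_k=0$. The following optimality conditions are standard (see Osborne (1985) or Shi and Lukas (2005)).

**Theorem 2.1** *A polynomial $P\in\mathcal T_m$ solves (1.1) if and only if there are multipliers $s_k$ such that*

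$$|s_k|\le1,\qquad s_kr_k=|r_k|,\qquad \sum_{k=0}^{N-1}s_kQ(t_k)=0\quad\text{for all }Q\in\mathcal T_m. \tag{2.1}$$

*Multipliers for one solution are multipliers for every solution with the same data.*

In the rest of this section and in Section 4, $\|y\|_\infty\le1$, $P$ is any solution, and $s$ is a multiplier sequence, extended with period $N$. If $|s'_k|\le1$, then $(s_k-s'_k)r_k\ge0$, and so

$$(s_k-s_k')P(t_k)\ge-|s_k-s_k'|\ge-2 . \tag{2.2}$$

Taking $s'=\operatorname{sign}P$ gives $sP\ge|P|-2$, and therefore $N^{-1}\sum_k|P(t_k)|\le2$. Every complex Fourier coefficient of $P$ then has modulus at most 2, and

$$1\le\Lambda(m,N)\le4m+2 . \tag{2.3}$$

For a bounded sequence $f$ and $z=x+iu$ with $u>0$, define the Poisson sum

$$\Pi[f](z)=\frac h\pi\sum_{k\in\mathbb Z}\frac{u\,f_k}{(x-t_k)^2+u^2}.$$

By the Poisson summation formula, for real $\lambda$,

$$\Pi[e^{i\lambda t}](z)=\sum_{l\in\mathbb Z}e^{i(\lambda+lN)x-|\lambda+lN|u}. \tag{2.4}$$

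In particular $\Pi[1]<2$ for $u\ge1/n$. Comparing kernels shows that, for $f\ge0$ and $u\le v$,

$$\frac uv\,\Pi[f](x+iv)\le\Pi[f](x+iu)\le\frac vu\,\Pi[f](x+iv). \tag{2.5}$$

We measure the size of the estimate at scale $u$ by

$$U(u)=1+\sup_x\Pi[|P|](x+iu).$$

This is nonincreasing in $u$ by the semigroup property of the Poisson kernel. Also $U(u)\le(v/u)U(v)$ for $u\le v$, and $U(1)\le C$ because the mean of $|P|$ on the grid is at most 2. Here and below, $C$ and $c$ are positive constants, absolute unless stated otherwise.

Let $\hat s(l)=N^{-1}\sum_{k=0}^{N-1}s_ke^{-ilt_k}$, which vanishes for $|l|\le m$. In the upper half-plane define

$$S(z)=2\sum_{l\ge n}\hat s(l)e^{ilz},\qquad F=e^{-inz}S,\qquad W=e^{inz}P,\qquad H=PS=WF .$$

Finally, let $\kappa$ be the smaller of $N/(N-2m)$ and the Lebesgue constant of the Fourier partial sum of order $m$. Then $1\le\kappa\le C\log m$.

**Lemma 2.1**

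(1) *If $Q$ is a real finite sum of exponentials $e^{i\lambda t}$ with real frequencies $|\lambda|<n$, then $\Pi[sQ]=\operatorname{Re}(QS)$.*

(2) *For $u\ge4/n$, we have $|F(z)|\le C$ and $|F'(z)|\le C/u$.*

(3) *For $u>0$, we have $|W(z)|\le\kappa U(u)$. For $u\ge1/n$,*

$$U(u)\le5+\sup_x\operatorname{Re}H(x+iu),\qquad \|P\|_\infty\le C\kappa\,nu\,U(u). \tag{2.6}$$

**Proof** (1) By (2.4),

$$\Pi[se^{i\lambda t}](z)=\sum_{|l|\ge n}\hat s(l)e^{i(l+\lambda)x-|l+\lambda|u}.$$

Since $l+\lambda$ has the sign of $l$, the terms with $l\ge n$ contribute $QS/2$ to $\Pi[sQ]$. The other terms contribute its conjugate.

(2) Taking $Q=1$ gives $|\operatorname{Re}S|<2$ for $u\ge1/n$. As a function of $\zeta=e^{iz+1/n}$, the function $\tan(\pi S/8)$ therefore maps the unit disc into itself. It has a zero of order at least $n$ at the origin, so Schwarz's lemma bounds it by $e^{1-nu}$. Hence $|F|\le C$ for $u\ge2/n$, and Cauchy's estimate gives the bound on $F'$.

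(3) The frequencies of $W$ lie in $n+[-m,m]$. By (2.4), we recover $W(\cdot+iu)$ from $\Pi[W](\cdot+iu)$ by convolution with $e^{inx}V(x)$. Here $V$ is any kernel whose Fourier coefficients are 1 for $|l|\le m$ and 0 for $|l|\ge N-m$. The Dirichlet kernel is one choice. The de la Vallée Poussin kernel, with norm at most $N/(N-2m)$, is another. Since $|W|=|P|$ on the grid, $|W(z)|\le\kappa U(u)$.

Next, $\operatorname{Re}H=\Pi[sP]\ge\Pi[|P|]-4$, which gives the first inequality in (2.6). As $W$ is a polynomial in $e^{iz}$ of degree less than $2n$, the maximum principle gives

$$\|P\|_\infty\le e^2\sup_x|W(x+i/n)|\le e^2\kappa U(1/n).$$

The second inequality follows from (2.5). ∎

**Definition 2.1** Let $1\le b\le a$ be coprime integers, and put

$$\Delta=\frac{bN}{2a}-n,\qquad D=1+|\Delta|,\qquad \delta=\frac ba-\theta=\frac{2\Delta}N .$$

We say that $(m,N)$ is *near* $b/a$ if $|\Delta|\le m/\log m$.

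In results about pairs near $b/a$, the constants may depend on $a$. By (2.3) we may assume in their proofs that $m$ is large. Then $N\asymp m$ and $|\delta|\le1/\log m$. Also $\kappa\le C$ if $a\ge2$, and $|\Delta|\ge1/(2a)$ if $\Delta\ne0$.

## 3. Perturbation by a pure tone

We first solve an extremal problem on a grid of $a$ points. Let $1\le b<a$ be coprime and let $\tau_k=2\pi k/a$. Let $\mathcal E_b$ be the space of real-valued sums of the exponentials $e^{i\xi\tau}$, $\xi=-b/2,-b/2+1,\dots,b/2$, with $\mathcal E_{-1}=\{0\}$. It has dimension $b+1$, and a nonzero element has at most $b$ zeros modulo $2\pi$.

Give $\mathcal E_b$ the norm $a^{-1}\sum_{k=0}^{a-1}|\Omega(\tau_k)|$, whose unit ball is a polytope $\mathcal B$. Let $w(\Omega)$ be the coefficient of $e^{-ib\tau/2}$ in $\Omega$. The map $w:\mathcal E_b\to\mathbb C$ is onto, with kernel $\mathcal E_{b-2}$. Thus $\Gamma=w(\mathcal B)$ is a polygon.

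**Lemma 3.1**

(1) *$\Gamma$ is a regular $2a$-gon centred at 0. Each of its vertices is the image of exactly one element of $\mathcal B$.*

(2) *Let $\Omega_0,\Omega_1$ correspond to the ends of a side. They have exactly $b-1$ common zeros modulo $2\pi$, all on the grid. There is a real sequence $s^*$, different for different sides, such that*

$$|s^*_k|\le1,\qquad s^*_k\Omega_i(\tau_k)=|\Omega_i(\tau_k)|\quad(i=0,1),\qquad s_k^*=\sum_{\xi=b/2}^{a-b/2}c_\xi e^{i\xi\tau_k}, \tag{3.1}$$

*where $\xi$ increases in steps of 1, $|c_\xi|\le1$ and $2\operatorname{Re}(c_{b/2}\,w(\Omega_i))=1$.*

(3) *For one side, the zeros of $\Omega_0$ are the $\tau_k$ with $\{kb/a\}<b/a$, and*

$$\Omega_1(\tau)=\Omega_0(\tau)\,\frac{\sin((\tau-\tau_1)/2)}{\sin(\tau/2)} . \tag{3.2}$$

**Proof** Suppose that $\Omega$ lies in the relative interior of a proper face of $\mathcal B$ of dimension $e$, and vanishes at exactly $l$ of the $a$ grid points. The elements vanishing at these points form a subspace of dimension at least $b+1-l$, on which the norm is linear near $\Omega$. Hence $l\ge b-e$. Equality in the triangle inequality shows that the whole face vanishes at these points. So a vertex of $\mathcal B$ has $b$ zeros on the grid, and the ends of an edge share at least $b-1$ of them.

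A vertex is therefore a real multiple of $\prod_{k\in Z}2\sin((\tau-\tau_k)/2)$, where $Z$ consists of $b$ residues modulo $a$. Its image under $w$ is a real multiple of $i^b\exp(i\pi\sum_{k\in Z}k/a)$, and so lies on one of $2a$ equally spaced rays.

A change of sign multiplies $w$ by $-1$, and translation by one grid step multiplies it by $e^{i\pi b/a}$. Both preserve $\mathcal B$, and together they generate the rotation through $\pi/a$. Thus $\Gamma$ is a regular $2a$-gon with a vertex on each ray.

The preimage in $\mathcal B$ of a vertex of $\Gamma$ is a face. If it contained an edge, the difference of the ends of that edge would be a nonzero element of $\mathcal E_{b-2}$ with $b-1$ zeros. This is impossible, which proves (1).

The preimage of a side is also a face. Its vertices map to the ends of the side, because the interior of the side meets none of the rays. By (1) it is the edge $[\Omega_0,\Omega_1]$. Hence $\Omega_0$ and $\Omega_1$ share $b-1$ zeros, and no more, as they are not proportional.

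Take the real linear functional on $\mathbb C$ that equals 1 on the side, and compose it with $w$. The result has norm 1 and annihilates $\mathcal E_{b-2}$. By the Hahn–Banach theorem it has the form $a^{-1}\sum_k s_k^*\Omega(\tau_k)$ with $|s^*_k|\le1$. Extend $s^*$ by $s^*_{k+a}=(-1)^bs^*_k$, and expand it in the exponentials $e^{i\xi\tau_k}$ with $\xi\in b/2+\mathbb Z$ taken modulo $a$. The coefficients with $|\xi|<b/2$ vanish. Since the functional equals 1 at $\Omega_0$ and $\Omega_1$, we obtain (2).

For (3), label the ends so that $w(\Omega_1)=e^{i\pi/a}w(\Omega_0)$, and choose $j$ with $bj\equiv1\pmod a$. By the uniqueness in (1), $\Omega_1(\tau)=\pm\Omega_0(\tau-\tau_j)$. So the zero set $Z$ of $\Omega_0$ shares $b-1$ residues with $Z+j$. As $j$ generates the residues modulo $a$, the set $Z$ is an arithmetic progression with difference $j$. After a translation,

$$Z=\{0,j,\dots,(b-1)j\}=\{k: bk\bmod a<b\}.$$

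The set $Z+j$ is obtained from $Z$ by replacing 0 with $bj\equiv1$. The two sides of (3.2) now have the same zeros and the same value of $w$, so they are equal. ∎

**Theorem 3.1** *Suppose that $\theta<1$, and let $a'$ be its denominator in lowest terms. Let*

$$Z=\{0\le k<N:\ \{k\theta\}<\theta\}.$$

*Let $I$ be any set of multiples of $a'$ in $[0,N)$, and form $Z_I$ from $Z$ by replacing each $k\in I$ with $k+1$. Define $P\in\mathcal T_m$ and $\alpha$ by*

$$R_I(t)=\prod_{k\in Z_I}2\sin\frac{t-t_k}2=2P(t)-2\cos(nt+\alpha). \tag{3.3}$$

*Then $P$ is an $L_1$ estimate for the data $y_k=\cos(nt_k+\alpha)$, with active set $Z_I$. If $I$ is empty, it is the only estimate.*

**Proof** Write $\theta=b'/a'$, so that $N=a'q$ and $2n=b'q$ for an integer $q$. The set $Z_I$ has $2n$ elements, so $R_I$ has the form (3.3), and the residuals are $R_I(t_k)/2$.

Apply Lemma 3.1 to $b'/a'$, using the side in part (3). We have $\tau_k=qt_k$. By (3.1), $s^*$ is a combination of the sequences $e^{ilt_k}$ with integers $n\le l\le N-n$. It is therefore orthogonal to $\mathcal T_m$.

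The function

$$\chi_k(t)=\frac{\sin((t-t_{k+1})/2)}{\sin((t-t_k)/2)}$$

is positive at every grid point other than $t_k$ and $t_{k+1}$. Up to a nonzero constant, $R_I$ equals $\Omega_0(qt)\prod_{k\in I}\chi_k(t)$. If $I$ contains all the multiples of $a'$, this expression is $\Omega_1(qt)$, by (3.2) and the product formula for $\sin(qt/2)$.

For general $I$, it follows that the expression vanishes on $I+1$, has the sign of $\Omega_1(qt)$ on $I$, and has the sign of $\Omega_0(qt)$ at the other grid points. Thus $s^*$ or $-s^*$ satisfies (2.1).

If $I$ is empty, the two sides of $\Gamma$ meeting at $w(\Omega_0)$ supply two different multiplier sequences. Their difference is orthogonal to $\mathcal T_m$, so it has at least $2m+2$ nonzero entries. By Theorem 2.1, every estimate has zero residual at these points. Hence the estimate is unique. ∎

**Theorem 3.2** *If $(m,N)$ is near $b/a$ and $\Delta\ge0$, then*

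$$\Lambda(m,N)\ge c\,(m/D)^{1/a}.$$

*If $\Delta>0$, the unique estimate in Theorem 3.1 satisfies $1+\|P\|_\infty\ge c\,(m/D)^{1/a}$.*

**Proof** First let $\theta=1$, so that $a=1$ and $\Delta=0$. The grid values of $\mathcal T_m$ are exactly the vectors orthogonal to $s_k=(-1)^k$. Take $y=-s$, and let $P$ agree with $y$ except that $P(0)=N-1$. Then (2.1) holds and $\Lambda\ge N-1$.

Now let $\theta<1$. Since $2\Lambda\ge1+\|P\|_\infty\ge\|R_I\|_\infty/2$, it suffices to bound $\|R_I\|_\infty$ from below. Put $f_k=\log|1-e^{-h-it_k}|$. The maximum principle, applied to $\prod_{k\in Z_I}(1-\zeta e^{-it_k})$ at $\zeta=e^{-h}$, gives

$$\log\|R_I\|_\infty\ge\sum_{k\in Z_I}f_k .$$

We have $\sum_{k=0}^{N-1}f_k=\log(1-e^{-2\pi})$ and

$$f_k=-\tfrac h2+\tfrac12\log\big(4\sin^2(t_k/2)+4\sinh^2(h/2)\big).$$

Hence $f_1-f_0=O(1)$ and

$$f_{k+1}-f_k=1/k+O(k^{-2}+N^{-1}),\qquad 0<|k|\le N/2. \tag{3.4}$$

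The indicator of $Z$ is $\theta-\{k\theta\}+\{(k-1)\theta\}$. Summation by parts therefore gives

$$\sum_{k\in Z}f_k=\sum_{1\le k<N/2}\frac{\psi(k\theta)}k+O(1),\qquad \psi(x)=\{x\}-\{-x\}. \tag{3.5}$$

The sequence $\psi(kb/a)$ is periodic with mean zero, so the partial sums of $\psi(kb/a)/k$ are bounded.

Suppose that $\Delta=0$. Then (3.5) is $O(1)$. Let $I$ consist of the positive multiples of $a$ below $N/2$. By (3.4), moving these zeros increases the sum by $a^{-1}\log m+O(1)$, as required.

Suppose that $\Delta>0$, and take $I$ empty. Let $k_1=\lfloor1/(3a\delta)\rfloor$, which is less than $N/2$. For $1\le k\le k_1$,

$$\psi(k\theta)=\psi(kb/a)-2k\delta+\mathbf 1_{\{a\mid k\}} .$$

These terms contribute $a^{-1}\log(1/\delta)+O(1)$ to (3.5).

For the remaining terms, Dirichlet's theorem gives a reduced fraction $b_1/a_1$ with $a_1\le2/\delta$ and $|\theta-b_1/a_1|<\delta/(2a_1)\le a_1^{-2}$. It differs from $b/a$, so $1/(aa_1)\le3\delta/2$. Thus $a_1\asymp1/\delta$.

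The Denjoy–Koksma inequality (Herman (1979)) applies to any such fraction and any 1-periodic function of bounded variation with mean zero. It bounds the sum of the function over $a_1$ consecutive multiples of $\theta$ by its variation. Consequently $\sum_{k\le x}\psi(k\theta)=O(\delta x+1/\delta)$. By partial summation, the terms with $k>k_1$ contribute $O(1+\delta\log N)=O(1)$ to (3.5). Since $1/\delta\ge m/D$, the proof is complete. ∎

**Remark 3.1** (1) The set $Z$ spreads $2n$ points over the grid as evenly as possible. Such sets are known as ground states of one-dimensional lattice gases (Hubbard (1978)) and as maximally even sets (Clough and Douthett (1991)).

(2) Geometrically, when $\theta$ is slightly less than $b/a$, the set $Z$ consists of long stretches of period $a$, with a small expansion between one stretch and the next. It is known that displacing interpolation nodes outwards from a point can cause power growth (see Levinson (1940) and Austin and Trefethen (2017)). Here the $L_1$ criterion selects such nodes from an equally spaced design.

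## 4. General bounded perturbations

Our first upper bound compares the multipliers with their own translates.

**Lemma 4.1** *Let $j\ge1$ be an integer with $\gamma=\operatorname{dist}(j\theta,\mathbb Z)>0$. Put $\ell=C_1\kappa jh/\gamma^2$, where $C_1\ge1$ is a suitable absolute constant. Then*

$$U(v)\le C\,(v'/v)^\gamma\big(\gamma^{-2}+\kappa U(v')\big),\qquad 8\ell\le v\le v' . \tag{4.1}$$

**Proof** Let $\omega=\pi\gamma\in(0,\pi/2]$. Since $nh=\pi\theta$, we can choose $\sigma=\pm1$ and $J=\pm j$ so that $\sigma e^{inJh}=e^{i\omega}$. The sequences $s^\pm_k=\sigma s_{k\pm J}$ are orthogonal to $\mathcal T_m$. Lemma 2.1(1) holds for them with $S(z)$ replaced by

$$\sigma S(z\pm Jh)=e^{\pm i\omega}e^{inz}F(z\pm Jh).$$

From (2.2), for $\operatorname{Im}z\ge 4/n$,

$$\operatorname{Re}\big\{W(z)\big(F(z)-e^{\pm i\omega}F(z\pm Jh)\big)\big\}=\Pi[(s-s^\pm)P](z)\ge-4 .$$

Parts (2) and (3) of Lemma 2.1 now give

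$$\operatorname{Re}\{(1-e^{\pm i\omega})H(z)\}\ge-4-C\kappa jh\,U(u)/u,\qquad \operatorname{Im}z\ge u\ge4/n. \tag{4.2}$$

Let $c_0=5/(1-\cos\omega)$, so that $5\le c_0\le3\gamma^{-2}$. If $C_1$ is large enough, the two inequalities (4.2) show that

$$\Phi(z)=H(z)+c_0+\ell U(u)/u$$

lies in the sector $|\arg\Phi|<\omega/2$ for $\operatorname{Im}z>u$. Hence $\Phi^{1/\gamma}$ has positive real part there. The Schwarz–Pick lemma gives

$$|\Phi'(z)/\Phi(z)|\le\gamma/(\operatorname{Im}z-u). \tag{4.3}$$

Define $M(v)=\sup_x|H(x+iv)+c_0|$. By Lemma 2.1, for $v\ge4/n$,

$$U(v)\le M(v)\le C(\gamma^{-2}+\kappa U(v)). \tag{4.4}$$

For $v\ge8\ell$, take $\eta=(\ell/v)^{1/3}\le1/2$ and $u=\eta v$. Since $\gamma\le j\theta$, we have $\ell\ge\pi/n$, and so $u\ge4\ell\ge4/n$. Integrating (4.3) from height $v$ to height $2v$ yields

$$M(v)\le T\,M(2v)+(1+T)\,\ell U(u)/u,\qquad T=\Big(\frac{2-\eta}{1-\eta}\Big)^\gamma\le\min\{2,\ 2^\gamma(1+\eta)\}.$$

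By (2.5), $\ell U(u)/u\le2\ell vU(2v)/u^2\le2\eta M(2v)$. Therefore

$$M(v)\le2^\gamma\big(1+7(\ell/v)^{1/3}\big)M(2v).$$

Apply this at $v,2v,4v,\dots$ until the height lies in $[v',2v')$. The product of the factors in parentheses is bounded by an absolute constant, and (4.4) gives (4.1). ∎

Taking $v=8\ell$ and $v'=\max\{1,8\ell\}$, we obtain

$$U(8\ell)\le Cm^\gamma(\gamma^{-2}+\kappa). \tag{4.5}$$

Together with (2.6), this gives a bound valid for all $m$ and $N$.

**Corollary 4.1** *If $j\ge1$ and $\gamma=\operatorname{dist}(j\theta,\mathbb Z)>0$, then $\Lambda(m,N)\le C\kappa^3\,j\theta\,\gamma^{-4}m^\gamma$.*

The next lemma shows that, near a resonance, there is little growth at scales larger than $1/D$.

**Lemma 4.2** *If $(m,N)$ is near $b/a$, then $U(1/D)\le C\kappa\log^3m$.*

**Proof** If $|\Delta|\le1$, this follows from $U(1)\le C$. Otherwise take $j=a\lceil1/(|\delta|\log m)\rceil$. Then $\gamma=j|\delta|\asymp1/\log m$ and $\ell\asymp\kappa(\log m)/D$. By (4.5), $U(8\ell)\le C\log^2m$. Finally, $U(1/D)\le\max\{1,8\ell D\}\,U(8\ell)$. ∎

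**Theorem 4.1** *If $(m,N)$ is near $b/a$ and $\Delta\ge0$, then*

$$\Lambda(m,N)\le C\min\big\{m^{1/a},\ (m/D)^{1/a}\log^5m\big\}.$$

**Proof** For $a=1$, the first bound is (2.3). The second follows from Lemma 4.2 and (2.6) with $u=1/D$.

For $a\ge2$, choose $1\le j<a$ with $jb\equiv1\pmod a$. Then $\gamma=1/a+O(1/\log m)$, $\kappa\le C$ and $\ell\asymp1/m$. Corollary 4.1 gives the first bound. For the second, apply (4.1) with $v=8\ell$ and $v'=\max\{8\ell,1/D\}$. With (2.6) this gives

$$\|P\|_\infty\le CU(8\ell)\le C(m/D)^{1/a}U(1/D),$$

and Lemma 4.2 completes the proof. ∎

Translation does not distinguish the two sides of a resonance. To treat $\Delta<0$, we compare the multipliers with the sequences $s^*$ of Lemma 3.1.

**Theorem 4.2** *If $(m,N)$ is near $b/a$ and $\Delta<0$, then $\Lambda(m,N)\le C\log^5m$.*

**Proof** Here $b/a<\theta\le1$, so $a\ge2$ and $\kappa\le C$. Let $q=N/a$, which need not be an integer, and let $\nu=bq/2=n-|\Delta|$. Put

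$$u_0=20(\log m)/q,\qquad E=U(1/D).$$

We will show that

$$U(2u_0)\le CE\log m . \tag{4.6}$$

The theorem then follows from (2.6) and Lemma 4.2. If $2u_0\ge1/(2D)$, then (4.6) is immediate, so assume the contrary.

Define

$$Y(z)=e^{i\nu z}P(z),\qquad G(z)=e^{-i\nu z}S(z).$$

Then $H=YG$. By Lemma 2.1, $|G(z)|\le Ce^{-|\Delta|u}$ for $u\ge u_0$, and $|Y(z)|\le CU(u)$ for $u\le1/D$.

Fix any side of $\Gamma$, with $\Omega_0,\Omega_1$ and $s^*$ as in Lemma 3.1(2). Write $w_i=w(\Omega_i)$, $G^*=2c_{b/2}$ and $d=s^*-s$. Since $qt_k=\tau_k$, (3.1) shows that $d_k\Omega_i(qt_k)\ge0$. Thus the functions

$$p_i(z)=\Pi[d\,\Omega_i(q\,\cdot)](z),\qquad i=0,1,$$

are nonnegative. We divide the rest of the proof into four parts.

(i) *Expansion of the Poisson sums.* Let $Q=\sum_\lambda Q_\lambda e^{i\lambda t}$ be as in Lemma 2.1(1). A tilde will denote harmonic extension, which replaces $e^{i\lambda t}$ by $e^{i\lambda x-|\lambda|u}$.

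By (2.4) and (3.1), $\Pi[s^*Q]$ is the sum of the harmonic extensions of $c_\xi e^{iq\xi t}Q$ over $\xi\in b/2+\mathbb Z$ with $|\xi|\ge b/2$. Here $c_\xi$ is extended with period $a$. For $|\xi|>b/2$, all the frequencies involved have modulus at least

$$q(|\xi|-b/2)-|\Delta|\ge \tfrac q2(|\xi|-b/2).$$

The terms with $\xi=\pm b/2$ are conjugate. So, for $u\ge u_0$,

$$\Pi[s^*Q]=\operatorname{Re}\big\{G^*\,\widetilde{e^{i\nu t}Q}\big\}+O\Big(m^{-10}\sum_\lambda|Q_\lambda|\Big).$$

The function $e^{i\nu t}\Omega_i(qt)$ has constant term $w_i$, and its other frequencies are at least $q$. Using Lemma 2.1(1) for the terms involving $s$, we obtain

$$p_i(z)=\operatorname{Re}\{w_i(G^*-G(z))\}+O(m^{-10}), \tag{4.7}$$

$$\Pi[dP](z)=\operatorname{Re}\{G^*\widetilde Y(z)-G(z)Y(z)\}+O(m^{-9}). \tag{4.8}$$

The frequencies of $Y$ exceed $-D$. Hence, for $u\le1/D$, the function $(\widetilde Y-Y)(\cdot+iu)$ is obtained from $Y(\cdot+i/D)$ by a Fourier multiplier $\mu$ that vanishes for $\lambda>0$ and satisfies

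$$\mu(\lambda)=2\sinh(\lambda u)e^{\lambda/D},\qquad -D\le\lambda\le0 .$$

Extend $\mu$ linearly to zero on $[-2D,-D]$, and by zero beyond. Then $|\mu|\le CDu$ and $|\mu'|\le Cu$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its kernel has $L_1$ norm at most $C(\|\mu\|_2\|\mu'\|_2)^{1/2}\le CDu$. Therefore

$$|\widetilde Y(z)-Y(z)|\le CEDu,\qquad u\le1/D. \tag{4.9}$$

(ii) *A lower bound for $p_i$.* We have $\operatorname{Re}(w_iG^*)=1$ and $|G|\le Ce^{-|\Delta|u}$. So (4.7) gives $p_i\ge1/2$ at height $C/|\Delta|$, where $C$ is chosen large enough that this height also exceeds $1/D$. Since $D\asymp|\Delta|$, (2.5) yields

$$p_i(z)\ge cDu,\qquad u\le1/D. \tag{4.10}$$

(iii) *An upper bound for $\Pi[|d|]$.* Let $Z^0$ be the set of integers $k$ with $\Omega_0(\tau_k)=\Omega_1(\tau_k)=0$. For $k\notin Z^0$,

$$|d_k|\le C\,d_k\big(\Omega_0(\tau_k)+\Omega_1(\tau_k)\big).$$

Let $\Omega\in\mathcal E_{b-1}$ have the $b-1$ common zeros as its zeros. For $k\in Z^0$ define

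$$\varphi_k(\tau)=\frac{\Omega(\tau)}{\Omega'(\tau_k)(\tau-\tau_k)}\cdot\frac{\sin((\tau-\tau_k)/4)}{(\tau-\tau_k)/4}.$$

This function equals 1 at $\tau_k$ and vanishes at $\tau_l$ for the other $l\in Z^0$. It is entire of exponential type less than $b/2$, and is $O((1+|\tau-\tau_k|)^{-2})$ on the real line.

The sequence $d_l$ is a finite combination of sequences $e^{i\xi\tau_l}$ with real $\xi\in[b/2,a-b/2]$. This holds for $s^*$ by (3.1), and for $s$ because $n>\nu$. Poisson summation therefore gives $\sum_ld_l\varphi_k(\tau_l)=0$. Thus

$$|d_k|\le C\sum_{l\notin Z^0}\frac{|d_l|}{1+(k-l)^2},\qquad k\in Z^0 .$$

For $u\ge h$, comparison with the convolution of Poisson kernels of widths $h$ and $u$ shows that

$$\sum_k\frac1{1+(k-l)^2}\cdot\frac u{(x-t_k)^2+u^2}\le\frac{Cu}{(x-t_l)^2+u^2}.$$

Combining these inequalities,

$$\Pi[|d|](z)\le C\,(p_0(z)+p_1(z)),\qquad u\ge u_0. \tag{4.11}$$

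(iv) *The range of $Y$.* Let $u_0\le u\le1/D$. Choose the side of $\Gamma$ for which

$$Y(z)=A_0w_0+A_1w_1,\qquad A_0,A_1\ge0 .$$

The bound on the coefficients of $P$ gives $A_i\le Cm$. By (2.2), $\Pi[dP]\le\Pi[|d|]$. It follows from (4.7)–(4.11) that

$$A_0p_0+A_1p_1\le\Pi[|d|]+C(EDu+m^{-9})\le CE\,(p_0+p_1),$$

where we also used $Du\ge c/m$. Since $p_0+p_1>0$, we conclude that $\min\{A_0,A_1\}\le CE$.

Throughout the strip $u_0\le u\le1/D$, therefore, $Y(z)$ lies within distance $CE$ of one of the $2a$ rays through the vertices of $\Gamma$. Any disc contained in this neighbourhood of the rays has radius $O(E)$.

Bloch's theorem (see Conway (1978, Ch. XII)) states that the image of a disc with centre $z$ and radius $u/2$ under an analytic function $Y$ contains a disc of radius $cu|Y'(z)|$. Hence

$$|Y'(z)|\le CE/u,\qquad 2u_0\le u\le1/(2D).$$

At height $1/(2D)$ we have $|Y|\le CE$. Integrating downwards gives $|Y|\le CE\log m$ at height $2u_0$. Since $H=YG$ and $|G|\le C$, the first inequality in (2.6) proves (4.6). ∎

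**Remark 4.1** The proof explains why the resonance is one-sided. For $Y$ to lie far inside the sector between two rays, the multipliers must agree very closely with a sequence $s^*$. When $\Delta<0$, the lowest frequency of $s^*$ is below the cut-off, and (4.10) rules out such close agreement.

## 5. The amplification law and examples

**Theorem 5.1** *With $\rho$ defined by (1.2), as $m\to\infty$,*

$$\sup_{N\ge2m+2}\big|\log\Lambda(m,N)-\log\rho(m,N)\big|=o(\log m).$$

**Proof** It suffices to consider a sequence of pairs with $m\to\infty$ and $\theta\to\theta_0\in[0,1]$. Note that $\rho\ge1$: if $\theta=1$ then $\rho=m$, and otherwise there are admissible fractions with arbitrarily large denominators.

Fix an integer $a_0$. Fractions with denominator greater than $a_0$ contribute at most $m^{1/a_0}$ to (1.2). Each remaining fraction other than $\theta_0$ eventually has $|\Delta_{b/a}|\ge cN$, and so contributes $O(1)$. Thus the fractions other than $\theta_0$ contribute at most $m^{o(1)}$.

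If $\theta_0=b/a>0$ and the pairs are near $b/a$, the result follows from Theorems 3.2, 4.1 and 4.2, together with $\Lambda\ge1$.

After passing to a subsequence, three cases remain, and in each of them $\rho=m^{o(1)}$. Given $0<\varepsilon<1/4$, we choose $j$ as follows.

1. If $\theta_0$ is irrational, take a fixed $j$ with $\varepsilon<\operatorname{dist}(j\theta_0,\mathbb Z)<2\varepsilon$.
2. If $\theta_0=0$, take $j=\lceil\varepsilon/\theta\rceil$.
3. If $\theta_0=b/a>0$ and $|\Delta|>m/\log m$, take $j=a\lceil\varepsilon/(a|\delta|)\rceil$.

In each case, for large $m$, we have $\varepsilon\le\operatorname{dist}(j\theta,\mathbb Z)\le2\varepsilon$ and $j\theta=O(\log m)$. Corollary 4.1 gives $1\le\Lambda\le m^{2\varepsilon+o(1)}$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

The following consequence of Theorems 3.2, 4.1 and 5.1 says that the worst growth exponent, as a function of the limiting ratio of parameters to observations, is Thomae's function on $(0,1]$.

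**Corollary 5.1** *Let $m\to\infty$ with $(2m+1)/N\to\theta_0$.*

(1) *If $\theta_0$ is irrational or zero, then $\Lambda(m,N)=m^{o(1)}$.*

(2) *If $\theta_0=b/a>0$ in lowest terms, then $\Lambda(m,N)\le m^{1/a+o(1)}$. If, in addition, $\Delta_{b/a}$ is nonnegative and bounded, then $\Lambda(m,N)\asymp m^{1/a}$.*

**Example 5.1** *One observation more or less.* For the fraction $1/2$, the sample sizes $N=4m+3$, $4m+4$ and $4m+5$ give $\Delta=-1/4$, $0$ and $1/4$. Hence

$$\Lambda(m,4m+3)=O(\log^5m),\qquad \Lambda(m,4m+4)\asymp\Lambda(m,4m+5)\asymp\sqrt m .$$

For $N=4m+5$, the active set $Z$ in Theorem 3.1 has gaps of two grid steps, except for a single gap of three. For $N=4m+3$, the exceptional gap has length one.

**Example 5.2** *A direct check.* Let $N=2m+3$ and $y_k=\cos nt_k$, and take

$$P(t)=-\frac{\sin((m+\frac12)t)}{2\sin(t/2)} .$$

All the residuals vanish except $r_0=-N/2$. The multipliers $s_k=-\cos nt_k$ satisfy (2.1), with $|s_k|<1$ for $0<k<N$. So $P$ is the unique $L_1$ estimate, and $\|P\|_\infty=m+\frac12$. The least squares estimate for the same data is zero.

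**Example 5.3** *A small design.* The curve fitting example of Shi and Lukas (2005) has $m=5$ and $N=50$, so $\theta=6/25$ is slightly less than $1/4$. The set $Z$ consists of $0,5,9,13,17,21$ modulo 25. By (3.3), the difference between the estimate and the tone has modulus about $1.52$ at the centre of a long gap. At this size the effect is slight.

**Remark 5.1** (1) The set of solutions of (1.1) is upper semicontinuous in $y$. For $\Delta>0$, uniqueness therefore shows that the large estimates in Theorem 3.2 persist on an open set of data, whichever algorithm is used.

(2) The results concern the worst bounded error on an equally spaced design without constraints. They do not give a Lipschitz constant between two arbitrary response vectors, or the typical error under random noise. We do not claim that the power $\log^5m$ is optimal.
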